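# A Cube-Root Law for Bradley–Terry Ranking after Cycle Truncation under Strong Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle truncation discards the comparison graphs of an LLM judge that contain many directed cycles and fits a Bradley–Terry model to the rest. Its existing analysis concerns majority vote, for which it saves a factor of two. We determine what it saves for the Bradley–Terry ranking itself. Consider complete, tie-free comparison graphs on $n$ models with independent edges. Assume that the win probabilities are strongly stochastically transitive and favor the better model by at least a fixed margin $p\in(0,1/2)$. If only graphs with at most $N\le n^3$ directed triangles are kept, the worst-case number of retained graphs needed for exact recovery is of order $\log n+N^{1/3}\log(N+1)$. Truncation can therefore save a factor of order $n$. For $N=0$ and identically distributed graphs, $(4+\epsilon)\log n/\log(1/(1-4p^2))$ retained graphs suffice, and the constant $4$ is best possible as $p\to0$. This sharper bound follows from an extension of the Kahn–Saks inequality from partial orders to all strongly stochastically transitive judges.

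## 1 Introduction

Leaderboards of large language models (LLMs) are often built from the pairwise verdicts of a judge model. Each prompt produces a directed comparison graph on the candidates, and these graphs frequently contain cycles [23]. Huang, Sun and Yang [12] proposed to generate many graphs by rephrasing the prompts, keep those with few short cycles, and fit a Bradley–Terry model to the survivors. In their experiments, this improves the ranking.

Their theory concerns a different estimator, edgewise majority vote. Suppose that the judge errs with probability $1/2-p$ on every pair, and write
$$I_p=\log\frac1{1-4p^2}.$$
They show that restricting to graphs without directed triangles lowers the number of graphs needed from $4\log n/I_p$ to $2\log n/I_p$. They also ask what happens when up to $N$ triangles are allowed.

The Bradley–Terry estimator behaves quite differently. It compares two models through their results against all opponents, so noise from many edges accumulates. Real judges are also more reliable on some pairs and prompts than on others. We therefore study the following question:

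*How does the cycle threshold govern the accuracy of the Bradley–Terry ranking when the judge follows no parametric model?*

### 1.1 Related Work

**Ranking by wins.** On complete comparison graphs, the Bradley–Terry estimator orders models by their total wins. Shah and Wainwright [19] analyzed this rule for independent comparisons. In our setting, their result gives an upper bound of order $n\log n/p^2$ without truncation. Truncation makes the edges dependent, so their argument no longer applies. Caragiannis, Procaccia and Shah [5] studied the sample complexity of voting rules under the Mallows model.

**Directed triangles.** Kendall and Babington Smith [14] introduced the triangle count as a measure of inconsistency. Fox and Sudakov [10] related it to the distance from transitivity, and Chatterjee and Bhattacharya [7] studied it in inhomogeneous random tournaments. Conditioning on the absence of triangles gives the Babington Smith model [1], which reduces to the Mallows model for a homogeneous judge [16, 4].

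**Log-concavity.** For a uniform linear extension of a partial order, Stanley [21] proved log-concavity of positions, and Kahn and Saks [13] proved it for differences of positions. Chan and Pak [6] gave a weighted version of Stanley's inequality. Leake, Lindberg and Oveis Gharan [15] derived Stanley's inequality from a local criterion, using Lorentzian polynomials on cones [2, 3]. Our treatment of one marked model follows that scheme. One of our local computations is essentially the three-item computation of Fill [9] and Greaves and Zhu [11]. Two or more marked models require an additional gluing argument.

### 1.2 Our Contribution

We work with independent, tie-free comparisons that satisfy strong stochastic transitivity. For a fixed margin $p\in(0,1/2)$, we find the worst-case order of the number of retained graphs needed by the Bradley–Terry ranking at every threshold (Theorems 1 and 2).

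| Graphs retained | Order of the number needed |
|---|---|
| All | $n\log n$ |
| At most $N\le n^3$ triangles | $\log n+N^{1/3}\log(N+1)$ |
| No triangle | $\log n$ |

The upper bound allows the win probabilities to change from prompt to prompt. It also applies when one keeps the $K$ graphs with the fewest triangles.

For identically distributed triangle-free graphs, we obtain the explicit bound $(4+\epsilon)\log n/I_p$ for every margin, with a constant that is sharp as $p\to0$ (Theorem 3). The main tool is a joint log-concavity theorem for the ranks of several models (Theorem 4).

## 2 Statistical Models

### 2.1 Problem Formulation

A comparison graph $G$ on $[n]$ has exactly one directed edge between each pair of models. Model $a$ beats model $b$ with probability $P_{ab}=1-P_{ba}$, independently over pairs. We call $P$ *strongly stochastically transitive* (SST) if, for all distinct $a,b,c$,
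$$P_{ab}>\tfrac12\quad\Longrightarrow\quad P_{ac}\ge P_{bc}. \tag{1}$$
Thus a better model does at least as well against every opponent. The Bradley–Terry and Thurstone models are SST, as is the homogeneous model of [12].

For $0<p<1/2$, let $\mathcal P(n,p)$ be the set of SST matrices with $P_{ab}\ge1/2+p$ whenever $a<b$. The true ranking is then $1\succ\cdots\succ n$.

Let $C_3(G)$ be the number of directed triangles. We write $\mathbb P_N$ for the law of $G$ conditioned on $C_3(G)\le N$. This event has positive probability, because (1) makes the relation $P_{ab}>1/2$ transitive.

### 2.2 Ranking Models

Let $r_a(G)$ be one plus the number of losses of $a$ in $G$. If $G$ is triangle-free, then it is a ranking and $r_a$ is the rank of $a$. Counting transitive triples by their last vertex gives the identity [14]
$$2C_3(G)=\sum_{v=1}^n v^2-\sum_{a=1}^n r_a^2. \tag{2}$$

Given retained graphs $G_1,\dots,G_t$, let $\hat\theta$ maximize the Bradley–Terry log-likelihood minus $\eta\|\theta\|^2/2$. Here $\eta>0$ is arbitrary, and $\eta=0$ is allowed when a maximizer exists. The likelihood equations say that the total number of wins of $a$ is
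$$t\sum_{b=1}^n\frac{e^{\hat\theta_a}}{e^{\hat\theta_a}+e^{\hat\theta_b}}-\frac t2+\eta\hat\theta_a .$$
This is the same strictly increasing function of $\hat\theta_a$ for every $a$. Hence
$$\hat\theta_i>\hat\theta_{i+1}\iff\sum_{k=1}^t\big(r_{i+1}(G_k)-r_i(G_k)\big)>0. \tag{3}$$
Let $\mathcal E$ be the event that $\hat\theta_1>\cdots>\hat\theta_n$ fails.

## 3 Theoretical Analyses

### 3.1 Guarantees for Soft Truncation

We begin with finite-sample bounds that allow heterogeneous prompts.

**Theorem 1.** *Let $G_1,\dots,G_t$ be independent. Suppose that each $G_k$ is generated from its own matrix in $\mathcal P(n,p)$ and conditioned on $C_3(G_k)\le N_k$, where $0\le N_k\le N$.*

*(a) For an absolute constant $c>0$,*
$$\mathbb P[\mathcal E]\le n\exp\left(-\frac{c\,p^2t}{N^{1/3}+p^{-1}\log(1/p)}\right).$$

*(b) For constants $c,C>0$ depending only on $p$,*
$$\mathbb P[\mathcal E]\le ne^{-ct}+C(1+N)^3\exp\left(-\frac{ct}{1+N^{1/3}}\right).$$

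The proof is in Appendix A.1. The relevant noise comes from opponents against which two adjacent models obtain different results. A graph with $N$ triangles can have order $\sqrt N$ such opponents, even for two models with equally many wins. We show that, under $\mathbb P_N$, their number has an exponential tail beyond the scale $1+N^{1/3}$, however unlikely the conditioning event is.

Let $t^*(n,N,p)$ be the least $t$ such that $t$ independent draws from $\mathbb P_N$ give $\mathbb P[\mathcal E]\le1/3$ for every $P\in\mathcal P(n,p)$.

**Theorem 2.** *Fix $p\in(0,1/2)$. For all $n\ge2$ and all integers $0\le N\le n^3$,*
$$t^*(n,N,p)\asymp\log n+N^{1/3}\log(N+1),$$
*with constants depending only on $p$.*

The proof is in Appendix A.2. In particular, a threshold $N=n^\alpha$ with fixed $0<\alpha\le3$ requires order $n^{\alpha/3}\log n$ graphs in the worst case.

**Remark 1 (Keeping the best $K$ graphs).** Take a pool of more than $K$ independent graphs with matrices in $\mathcal P(n,p)$. Keep the $K$ with the fewest triangles, breaking ties by index. Given the retained indices and the discarded graphs, the retained graphs are independent, and each is conditioned on a triangle threshold. Theorem 1 therefore holds conditionally, with $t=K$ and with $N$ equal to the smallest triangle count among the discarded graphs.

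**Remark 2 (A margin alone is not enough).** Let $P_{12}=P_{13}=0.55$ and $P_{23}=1$, which violates (1). Under $\mathbb P_0$, the rankings $123$, $213$ and $231$ have probabilities proportional to $121$, $99$ and $81$. Both majority vote and Bradley–Terry eventually place model $2$ first.

### 3.2 Guarantees for Hard Truncation

At $N=0$, Theorem 1(a) asks for order $p^{-3}\log(1/p)\log n$ graphs. When all graphs share one matrix, we obtain the optimal dependence on $p$.

**Theorem 3.** *Let $P\in\mathcal P(n,p)$, and let $G_1,\dots,G_t$ be independent draws from $\mathbb P_0$. Then*
$$\mathbb P[\mathcal E]\le(n-1)(1-4p^2)^{t/4}.$$
*In particular, for fixed $\epsilon>0$, the condition $t\ge(4+\epsilon)\log n/I_p$ gives $\mathbb P[\mathcal E]\to0$.*

*Conversely, fix $\epsilon\in(0,1)$. For every sufficiently small fixed $p$, there are matrices in $\mathcal P(n,p)$ for which $t\le(4-\epsilon)\log n/I_p$ gives $\mathbb P[\mathcal E]\to1$.*

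The proof is in Appendix A.3. For fixed $p$, even the correctly specified maximum likelihood estimator in the homogeneous model needs $(2-o(1))\log n/I_p$ triangle-free graphs [12, Theorem 3]. The misspecified Bradley–Terry ranking is within a factor of two of this benchmark throughout $\mathcal P(n,p)$.

Theorem 3 rests on a structural result that needs no margin. Fix distinct models $x_1,\dots,x_k$. Let $J_\gamma$, for $\gamma=(\gamma_0,\dots,\gamma_k)$, be the $\mathbb P_0$-probability that they appear in this order and split the other models into consecutive groups of sizes $\gamma_0,\dots,\gamma_k$. Write $e_0,\dots,e_k$ for the unit vectors.

**Theorem 4.** *Let $P$ be SST.*

*(a) For every nonnegative integer vector $\gamma$ with sum $n-k-2$, the matrix $(J_{\gamma+e_j+e_l})_{0\le j,l\le k}$ has at most one positive eigenvalue.*

*(b) For all $a\ne b$ and $d\ge2$,*
$$\mathbb P_0[r_b-r_a=d]^2\ge\mathbb P_0[r_b-r_a=d-1]\;\mathbb P_0[r_b-r_a=d+1].$$

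The proof is in Appendix A.4. Given a partial order, set $P_{ab}=1$ when $a$ precedes $b$, and $P_{ab}=1/2$ when they are incomparable. This matrix satisfies (1), and $\mathbb P_0$ is uniform on linear extensions. Theorem 4 thus contains the inequalities of Stanley and of Kahn and Saks.

## 4 Discussion and Future Directions

For SST judges with a fixed margin, truncation changes the order of the worst-case sample complexity of Bradley–Terry ranking. As in [12], we count retained graphs. Producing them can be expensive: for a homogeneous judge with fixed $p<1/2$, triangle-free graphs are exponentially rare [4]. Remark 1 gives a guarantee at whatever threshold a given pool attains.

Three questions remain.

- *Ties and 4-cycles.* The procedure of [12] also uses these, and our results do not cover them.
- *Small margins.* For identically distributed graphs, can the term $p^{-1}\log(1/p)$ in Theorem 1(a) be replaced by a constant? Theorem 3 shows this for $N=0$.
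- *Particular judges.* Theorem 2 is a worst-case statement. Judges that spread their errors evenly may need fewer graphs.

## A Proof of Theorems

By continuity, we prove the upper bounds and Theorem 4 assuming that all $P_{ab}$ lie in $(0,1)$. Within $\mathcal P(n,p)$, clip the entries to $[\varepsilon,1-\varepsilon]$. For Theorem 4, replace $P$ by $\frac12+(1-\varepsilon)(P-\frac12)$. Both operations preserve the hypotheses for small $\varepsilon>0$.

### A.1 Proof of Theorem 1

Until the final step, $\mathbb P$ and $\mathbb E$ refer to one retained graph. Put $w=\lceil4N^{1/3}\rceil+1$. The constants $C_1,C_2,C_3$ are sufficiently large and absolute.

Fix $a<b$. Call $c\notin\{a,b\}$ a *splitter* if exactly one of $a,b$ beats $c$. Let $m=m_{ab}=m_{ba}$ be one plus the number of splitters. Let $\mathcal F=\mathcal F_{ab}$ record the edges not touching $a,b$ and, for each other model, how many of $a,b$ beat it. Then $\mathcal F$ determines the splitters, every $r_c$ with $c\notin\{a,b\}$, and $\bar r=(r_a+r_b)/2$.

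Give a splitter $c$ the sign $y_c=1$ if $a$ beats it, and $y_c=-1$ otherwise. Similarly, let $y_0=1$ if $a$ beats $b$, and $y_0=-1$ otherwise. The sum of these $m$ signs is $D=r_b-r_a$.

Before truncation, the signs are independent given $\mathcal F$. By (1), each is positive with probability at least $1/2$, and $y_0$ is positive with probability at least $1/2+p$. By (2), the triangle count plus $D^2/4$ is determined by $\mathcal F$. Consequently, **truncation conditions the signs on $|D|\ge\tau$, for a threshold $\tau$ determined by $\mathcal F$.**

**Lemma 5.** *We have $\mathbb E[D^2\mid\mathcal F]\ge m$. For $1\le d\le m$,*
$$\mathbb P[D=-d\mid\mathcal F]\le\frac{1-2pd/m}{1+2pd/m}\,\mathbb P[D=d\mid\mathcal F]. \tag{4}$$

*Proof.* Independent signs with nonnegative means have a sum with second moment at least $m$. Conditioning on $|D|\ge\tau$ cannot decrease it.

It suffices to prove (4) before truncation, with $d\equiv m\pmod 2$. Let one sign be positive with probability $\alpha$, and let $\pi$ be the mass function of the sum of the others. The ratio of the two probabilities is
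$$\frac{\alpha\pi(-d-1)+(1-\alpha)\pi(-d+1)}{\alpha\pi(d-1)+(1-\alpha)\pi(d+1)}.$$
Sums of independent Bernoulli variables are log-concave, so $\pi(-d-1)\pi(d+1)\le\pi(-d+1)\pi(d-1)$. The ratio is therefore nonincreasing in $\alpha$. It is largest when $y_0$ has mean $2p$ and all other signs are fair. In that case the probability of $D=\pm d$ is $2^{-m}\binom m{(m+d)/2}(1\pm2pd/m)$. ∎

Sort the models by increasing $r_a$, breaking ties by label. Let $\sigma(a)$ be the position of $a$, and let $r_{(v)}$ be the value at position $v$. A *back edge* is an edge won by its later endpoint. Let $\beta_a$ be the number of back edges at $a$.

**Lemma 6.** *The back edges have total length at most $2N$. Every model satisfies $|r_a-\sigma(a)|\le w$, and fewer than $w$ models have $\beta_a>w$. Moreover, for $a\ne b$,*
$$m_{ab}\le|\sigma(a)-\sigma(b)|+\beta_a+\beta_b,\qquad \beta_a\le|\sigma(a)-\sigma(b)|+m_{ab}+\beta_b. \tag{5}$$

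*Proof.* The quantity $v-r_{(v)}$ is the number of back edges won at position $v$ minus the number lost there. By (2),
$$2N\ge\sum_v(v-r_{(v)})(v+r_{(v)})=\sum_{\text{back edges }u<v}(v-u+r_{(v)}-r_{(u)}).$$
This proves the first claim. At most two edges at a model have any given length, so its back edges have total length at least $\beta_a^2/4$. Hence $\sum_a\beta_a^2\le16N$, and fewer than $w$ models have $\beta_a>w$.

We also have $|r_a-\sigma(a)|\le\beta_a$. If $r_{(v)}-v=\delta>0$, then $r_{(v+j)}-(v+j)\ge\delta-j$ for $0\le j<\delta$. Thus $\delta^3/3\le16N$, which gives $\delta\le w$. Negative deviations are symmetric.

Finally, a model lying before both $a$ and $b$, or after both, is a splitter exactly when one of its two edges to them is a back edge and the other is not. This gives (5). ∎

We next show that back edges are unlikely to concentrate at one model. Let $\mathcal R(s,x)$ be the event that $\beta_a<\max\{x,|r_a-s|\}$ for every $a$.

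**Lemma 7.** *For every $s$ and every $x\ge C_1w$, we have $\mathbb P[\mathcal R(s,x)^c]\le e^{-x/10}$.*

*Proof.* Suppose that $a$ violates the condition. Then $n-1\ge w$, so Lemma 6 provides $b\ne a$ with $|\sigma(b)-\sigma(a)|\le w$ and $\beta_b\le w$. Use the notation above for this pair, with signs defined from the viewpoint of the smaller label. We have
$$|D|\le3w,\qquad|\bar r-\sigma(b)|\le\tfrac32w,\qquad m\ge\beta_a-2w\ge x-2w,\qquad|\bar r-s|\le m+4w.$$

If $|\sigma(c)-\sigma(b)|>\frac52w$, then $r_c<\bar r$ exactly when $c$ precedes $b$. Hence, with at most $6w$ exceptions, $b$ loses to the splitters with $r_c<\bar r$ and beats the others. Let $S$ be the first group of splitters if $b<a$, and the second group otherwise. The set $S$ is determined by $\mathcal F$.

Let $\mathcal B_{ab}$ be the event that $|D|\le3w$ and that the set of negative splitters differs from $S$ in at most $6w$ elements. We have shown that it occurs for our pair.

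Now fix any ordered pair and condition on $\mathcal F$, with $m\ge3w$. The event $\mathcal B_{ab}$ has probability zero unless $\tau\le3w$ and $|S|\ge m/2-9w$, so assume both. Before truncation, the probability of acceptance is at least $2^{-3w-1}$. Indeed, it suffices that $3w$ specified signs are positive and the rest have nonnegative sum.

Let $Z$ count the positive signs in $S$. Before truncation, Markov's inequality for $2^{-Z}$ bounds the probability of $Z\le6w$ by $2^{6w}(3/4)^{|S|}$. Dividing by the acceptance probability gives
$$\mathbb P[\mathcal B_{ab}\mid\mathcal F]\le2^{9w+1}(3/4)^{m/2-9w}\le e^{10w-m/7}.$$

The conditions $m_{ab}=j$ and $|\bar r-s|\le j+4w$ are determined by $\mathcal F$. Since $|D|\le m$, they place both positions within $\frac32j+5w$ of $s$. For $j\ge3w$, at most $49j^2$ ordered pairs satisfy them in any retained graph. Summing over pairs, we obtain
$$\mathbb P[\mathcal R(s,x)^c]\le\sum_{j\ge x-2w}49j^2e^{10w-j/7}\le e^{-x/10}.\qquad∎$$

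Call a position *clean* if no back edge touches it or passes over it. The number of back edges between the first $v$ positions and the rest is $\sum_{u\le v}(r_{(u)}-u)$. Cleanness therefore depends only on the sorted values of $r$. If $a$ occupies a clean position $v$, then it is the only model with $r_a=v$, and $m_{ab}=|r_a-r_b|$ for every $b\ne a$.

Let $\mathcal C_i$ be the event that all positions within $C_1w+1$ of $i$ are clean. By Lemma 6, at most $4N$ positions are not clean. Thus
$$\sum_i\mathbb P[\mathcal C_i^c]=O(w^4). \tag{6}$$

**Lemma 8.** *Let $m=m_{i,i+1}$. For integers $y\ge C_2w$,*
$$\mathbb P[m\ge y]\le C_2p^{-3}e^{-py/50}.$$
*The same bound holds for $\mathbb P[m\ge y,\ \mathcal C_i]$ for all integers $y\ge1$.*

*Proof.* Let $a<b$, and let $\rho$ be a vector with $d=\rho_a-\rho_b>0$. Write $\rho^{ab}$ for the vector with these two entries exchanged. Since $\mathcal F_{ab}$ determines the other entries of $r$, inequality (4) gives
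$$\mathbb P[r=\rho,\ m_{ab}\le6d]\le\kappa\,\mathbb P[r=\rho^{ab}],\qquad\kappa=e^{-2p/3}. \tag{7}$$

Fix a model $j$ and an integer $x\ge C_1w$ with $s=j+x\le n$. Put $\Lambda=\{b:r_b\le j+x/2\}$. Let $\nu_z$ be the expected number of models $a$ such that $r_a=s$ and at least $z$ labels in $\Lambda$ exceed $a$. By Lemma 6, $\nu_0\le2w+1$.

For such an $a$ with $z\ge1$, let $b$ be the smallest label in $\Lambda$ exceeding $a$. Then $d=r_a-r_b\ge x/2$. On $\mathcal R(s,x)$, inequality (5) gives
$$m_{ab}\le d+2w+x+\max\{x,d\}\le6d.$$
The map $(\rho,a)\mapsto(\rho^{ab},b)$ sends a pair counted by $\nu_z$ to one counted by $\nu_{z-1}$. It is injective, because $a$ is the largest label below $b$ in the new set $\Lambda$. By (7) and Lemma 7,
$$\nu_z\le\kappa\nu_{z-1}+(2w+1)e^{-x/10}.$$

At least $\lfloor x/2\rfloor-w\ge x/4$ labels in $\Lambda$ exceed $j$. Iterating to $z=\lceil x/4\rceil$ gives
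$$\mathbb P[r_j=j+x]\le x^2e^{-px/6}. \tag{8}$$
Reversing all edges and the order of the labels gives the same bound for $r_j=j-x$.

Suppose that $\mathcal R(i,x)$ holds and that $|r_j-j|<x$ for both $j=i,i+1$. Then $m\le5x$ by (5). Summing (8) and using Lemma 7 yields
$$\mathbb P[m>5x]=O(p^{-3}e^{-px/10}),\qquad x\ge C_1w. \tag{9}$$
This proves the first claim.

For the second, let $1\le x<C_1w$ and $j\in\{i,i+1\}$. Repeat the exchange argument on $\mathcal C_i$, which is invariant under exchanges, using $\Lambda=\{b:r_b<s\}$. Position $s$ is clean, so $m_{ab}=d$, there is no error term, and $\nu_0\le1$. If $r_j=s$, at least $x$ labels in $\Lambda$ exceed $j$. Together with reversal, this gives $\mathbb P[r_j=j\pm x,\ \mathcal C_i]\le\kappa^x$ for each sign.

On $\mathcal C_i$, if both deviations are less than $x$, then $m=|D|\le2x$. Hence (9), restricted to $\mathcal C_i$, holds for every $x\ge1$. ∎

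*Proof of Theorem 1.* Consider the pair $i,i+1$. Let $M\ge M_0:=C_3p^{-1}\log(1/p)$ and $\lambda=2p/M$. We may assume that $\lambda\le p/200$.

Suppose first that $m\le M$. Condition on $\mathcal F$ and on $|D|=d$, and put $u=\lambda d$ and $v=2pd/m\ge u$. By (4), the conditional mean of $e^{-\lambda D}$ is at most
$$\cosh u-v\sinh u\le1-\frac{u^2}2-(v-u)u\le1-\frac{uv}2=1-\frac{\lambda pd^2}m.$$
The second moment bound in Lemma 5 now gives $\mathbb E[e^{-\lambda D}\mid\mathcal F]\le1-2p^2/M$.

When $m>M$, use $e^{-\lambda D}\le e^{\lambda m}$ and Lemma 8. For $C_3$ large enough,
$$\sum_{y>M}C_2p^{-3}e^{\lambda y-py/50}=O(p^{-4}e^{-pM/100})\le p^2/M.$$
Consequently,
$$\mathbb E[e^{-\lambda D}]\le1-\frac{p^2}M+\mathbb E[e^{\lambda m}\mathbf 1_{\mathcal C_i^c}], \tag{10}$$
and the last term can be omitted if $M\ge C_2w$.

Take $M=\max\{M_0,C_2w\}$. The same $\lambda$ works for every graph. By (3) and Markov's inequality, each adjacent pair fails with probability at most $e^{-p^2t/M}$. A union bound proves (a).

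For (b), let constants depend on $p$. Lemma 8 gives $\mathbb E[e^{2\lambda m}]\le Ce^{2C_2w/M}$. Let $\eta_i$ be the average of $\mathbb P[\mathcal C_i^c]$ over the $t$ graphs. By (10), Cauchy–Schwarz and concavity of the square root, pair $i$ fails with probability at most
$$\exp\left(-t\left[p^2/M-C\sqrt{\eta_i}\,e^{C_2w/M}\right]\right).$$

Suppose that $\eta_i\le c_0w^{-4}$, where $c_0\le1/e$ is a small constant. Choose
$$M=\max\{M_0,\ 4C_2w/\log(1/\eta_i)\}=O(w),$$
with $M=M_0$ if $\eta_i=0$. The subtracted term is at most $C\eta_i^{1/4}\le p^2/(2M)$. The failure probability is then at most $e^{-ct}+\eta_i^{ct/w}$.

We may assume $ct\ge w$, since (b) is otherwise trivial. By (6), these pairs contribute at most $ne^{-ct}+Cw^4e^{-ct/w}$. Also by (6), there are $O(w^8)$ other pairs. Each fails with probability at most $e^{-ct/w}$ by the proof of (a). Since $w^8=O((1+N)^3)$, this proves (b). ∎

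### A.2 Proof of Theorem 2

The upper bound follows from Theorem 1(b).

For the lower bound, partition $[n]$ into intervals. For $a<b$, set $P_{ab}=1/2+p$ within an interval and $P_{ab}=1$ otherwise. These *block matrices* belong to $\mathcal P(n,p)$.

With blocks of size two, no triangle occurs. Each block is reversed in all $t$ graphs with probability $(1/2-p)^t$, independently. Hence $t^*\ge c\log n$.

Next, take one block of size $k=\lfloor N^{1/3}\rfloor$ and make all other blocks singletons. Every graph is retained. We show that, as $k\to\infty$, recovery fails with probability tending to one whenever
$$t\le\frac{(1-4p^2)k\log k}{20p^2}.$$

Consider the first $h=\lfloor\sqrt k\rfloor$ disjoint adjacent pairs of the block. Write the total win difference of pair $j$ as $Y_j+Z_j$. Here $Y_j$ comes from games among these $2h$ models, and $Z_j$ comes from games against the rest of the block.

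Each $Y_j$ has mean $2pt$ and variance at most $th$. The $Z_j$ are independent of one another and of the $Y_j$. Each is a sum of $t(k-2h)$ independent, identically distributed symmetric variables in $\{-1,0,1\}$, with total variance
$$s^2=t(k-2h)(1-4p^2)/2.$$

Since $th/s^2\to0$, Chebyshev's and Markov's inequalities show that, with probability tending to one, at least $h/2$ indices satisfy
$$Y_j\le2pt+s\le s\sqrt{(\log k)/2}.$$
Cramér's moderate deviation theorem [17, Chapter VIII] says that a standardized sum of $L$ such variables has asymptotically Gaussian tails at levels $o(L^{1/6})$. Thus
$$\mathbb P\big[Z_j\le-s\sqrt{(\log k)/2}\big]=k^{-1/4+o(1)}$$
uniformly in $t\ge1$. By independence, some pair fails with probability tending to one.

Hence $t^*\ge cN^{1/3}\log(N+1)$, with bounded $N$ covered by $t^*\ge1$. Combining the two lower bounds proves the theorem. ∎

### A.3 Proof of Theorem 3

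We use Theorem 4(b), which is proved independently below. Put
$$q=\frac{1-2p}{1+2p},\qquad\rho=\sqrt{1-4p^2}=\frac{2\sqrt q}{1+q},\qquad\omega_*=\frac{2q}{1+q^2}.$$
Fix $j=i+1$ and $D=r_j-r_i$. For $d\ge1$, let $a_d=\mathbb P_0[D=d]$ and $b_d=\mathbb P_0[D=-d]$. Both sequences are log-concave and positive on $\{1,\dots,n-1\}$.

We first show that
$$b_d\le qa_d,\qquad b_{d+1}\le\omega_*b_d. \tag{11}$$
The first inequality is (4), since $m=|D|$ in a triangle-free graph. It is a form of the classical exchange property of the Babington Smith model [8].

For the second, write $h_{ab}=\log(P_{ab}/P_{ba})$, and consider a ranking with consecutive entries $j,c,i$. Replacing them by $j,i,c$ or by $c,j,i$ multiplies its probability by $e^{h_{ic}}$ or by $e^{h_{cj}}$, respectively. By (1), $h_{ic}+h_{cj}\ge0$. Since $c>j$ or $c<i$, one of these two exponents is at least $\log(1/q)$. The two factors therefore sum to at least $q+1/q$. Each replacement is injective, so $(q+1/q)b_2\le2b_1$. Log-concavity extends this ratio bound to every $d$.

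Let $\Gamma_\omega$ be geometric, with masses $(1-\omega)\omega^{d-1}$ for $d\ge1$. Define
$$z(\omega)=\frac{\omega+\sqrt q}{1+\omega\sqrt q},\qquad\Phi(\omega)=\frac{\omega+\rho}{1+\omega}.$$
Direct calculation shows that $z(\omega)\in(\omega,1)$ minimizes
$$\frac{\mathbb E[z^{\Gamma_\omega}]+q\,\mathbb E[z^{-\Gamma_\omega}]}{1+q}, \tag{12}$$
and that the minimum is $\Phi(\omega)$. The function $\Phi$ is increasing, and
$$\Phi(\omega_*)=\rho+\tfrac12\rho^2(1-\rho)\le\sqrt\rho.$$
The last inequality is equivalent to $\rho^{3/2}(1+\sqrt\rho)\le2$.

Choose $\omega$ so that $\mathbb E[\Gamma_\omega]=\mathbb E[D\mid D>0]$. For every convex $\psi$,
$$\mathbb E[\psi(D)\mid D>0]\le\mathbb E[\psi(\Gamma_\omega)]. \tag{13}$$
This is a standard consequence of log-concavity [22]. Indeed, the first mass function exceeds the second on an interval. After subtracting an affine function, $\psi$ is nonpositive on that interval and nonnegative outside it.

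Suppose that $\omega\le\omega_*$, and take $z=z(\omega)$. Since $z^{-d}>1>\Phi(\omega)$, (11) and (13) give
$$\mathbb E[z^D]-\Phi(\omega)\le\sum_da_d\big[z^d+qz^{-d}-(1+q)\Phi(\omega)\big]\le0.$$

Suppose instead that $\omega>\omega_*$, and take $z=z(\omega_*)$. By (13),
$$\mathbb E[z^D\mid D>0]\le\mathbb E[z^{\Gamma_\omega}]\le\mathbb E[z^{\Gamma_{\omega_*}}].$$
By (11), the law of $-D$ given $D<0$ is stochastically dominated by $\Gamma_{\omega_*}$, and $\mathbb P_0[D<0]\le q/(1+q)$. So $\mathbb E[z^D]\le\Phi(\omega_*)$.

In both cases, some $z\in(0,1)$ satisfies $\mathbb E[z^D]\le\sqrt\rho$. Markov's inequality, (3) and a union bound give the upper bound.

For the converse, use a block matrix with blocks of a fixed size $k$. Under $\mathbb P_0$, the blocks are independent Mallows rankings. Insert the two best models of a block into a ranking of the others. Summing over their positions gives
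$$a_d\propto q^{d-1}(1-q^{2(k-d)}),\qquad b_d=qa_d,\qquad1\le d<k.$$
As $k\to\infty$, the function $\mathbb E[z^D]$ converges on $(q,1]$ to (12) with $\omega=q$. By convexity in $\log z$, its minimum converges to $\Phi(q)$.

As $p\to0$, we have $\log(1/\Phi(q))\sim p^2\sim I_p/4$. Thus, for small $p$ and large $k$,
$$\min_z\mathbb E[z^D]>\exp\big(-I_p/(4-\epsilon/2)\big).$$
By Cramér's large deviation theorem, this pair fails with probability $(\min_z\mathbb E[z^D])^{t+o(t)}$. That probability is at least $c\exp(-tI_p/(4-\epsilon/2))$ for all $t\ge1$.

If $t\le(4-\epsilon)\log n/I_p$, one of the $\lfloor n/k\rfloor$ independent blocks therefore fails with probability tending to one. ∎

### A.4 Proof of Theorem 4

We express the probabilities as coefficients of a weighted volume and prove that this volume is a Lorentzian polynomial.

**Lorentzian polynomials.** Let $V$ be homogeneous of degree $d$, and let $\mathcal K$ be an open convex cone. Following [3], call $V$ *Lorentzian on $\mathcal K$* if, for all $v_1,\dots,v_d\in\mathcal K$:

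1. $\partial_{v_1}\cdots\partial_{v_d}V>0$;
2. when $d\ge2$, the form $Q(y,z)=\partial_y\partial_z\partial_{v_3}\cdots\partial_{v_d}V$ has exactly one positive eigenvalue.

Given $Q(v,v)>0$, the second condition is equivalent to
$$Q(y,y)Q(v,v)\le Q(y,v)^2\quad\text{for all }y, \tag{14}$$
and it suffices to check this when $Q(y,v)=0$.

The property is preserved by linear substitutions that map one cone into the other. It is also preserved by products. For polynomials with positive coefficients on the positive orthant, this is [2, Theorem 2.25 and Corollary 2.32]. The general case follows by substituting $\sum_js_jv_j$, with vectors $v_j\in\mathcal K$ that include a basis.

The next lemma is the standard Bochner argument [20, 3].

**Lemma 9.** *Let $d\ge3$, and let $\mathcal K$ lie in the positive orthant. Suppose that every $\partial_iV$ is Lorentzian. Suppose also that each $\partial_i\partial_jV$ with $i\ne j$ is zero or Lorentzian, and that the nonzero pairs form a connected graph. Then $V$ is Lorentzian.*

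*Proof.* Positivity follows from $\partial_v=\sum_iv_i\partial_i$. Fix $d-3$ directions in $\mathcal K$, and let $T$ be the remaining trilinear form. For $v\in\mathcal K$, let $H$ be the matrix of $T(\cdot,\cdot,v)$, and put $\Delta=\operatorname{diag}((Hv)_i/v_i)$.

Inequality (14) for $\partial_iV$ gives $T(e_i,y,y)\le(Hy)_i^2/(Hv)_i$. Summing with weights $v_i$ yields $H\preceq H\Delta^{-1}H$. Hence $A=\Delta^{-1/2}H\Delta^{-1/2}$ has no eigenvalue in $(0,1)$.

The matrix $A$ is irreducible, has nonnegative off-diagonal entries, and fixes the positive vector $\Delta^{1/2}v$. By Perron–Frobenius, $1$ is its largest eigenvalue and is simple. ∎

Sums of Lorentzian polynomials need not be Lorentzian. The following gluing lemma applies when auxiliary variables can move mass between the summands. This is in the spirit of the Hadwiger–Ohmann subdivision proof of the Brunn–Minkowski inequality.

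**Lemma 10.** *Let $S$ range over a finite set, and let $\psi=(\psi_S)$. Suppose that the polynomials $V_S(y,\psi)$ are Lorentzian of degree $d$ on an open convex cone containing $\mathcal K\times\{0\}$, and that*
$$V(y)=\sum_SV_S(y,\psi)$$
*does not depend on $\psi$. Suppose also that each $\partial_{\psi_T}V_S$ with $T\ne S$ is zero or Lorentzian, and that the nonzero pairs form a strongly connected directed graph. Then $V$ is Lorentzian on $\mathcal K$.*

*Proof.* Positivity is immediate, so let $d\ge2$. Fix $v,v_3,\dots,v_d\in\mathcal K$. Let $Q$ and $Q_S$ be the corresponding forms, with the directions extended by $\psi=0$.

The matrix $L_{ST}=Q_S((0,e_T),(v,0))$ is irreducible, has nonnegative off-diagonal entries, and has zero column sums. The kernel of $L^\top$ therefore consists of the constant vectors. Thus the range of $L$ contains every vector with sum zero.

If $Q(y,v)=0$, we can consequently choose $\psi$ such that
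$$Q_S((y,\psi),(v,0))=0\quad\text{for every }S.$$
By (14), every $Q_S((y,\psi),(y,\psi))$ is nonpositive. Their sum is $Q(y,y)$. ∎

**Weighted volumes.** Let $U$ be a set of models. Call a function $f$ on its subsets *concave* if
$$f(S)-f(S-a)>f(S+b)-f(S)\qquad(a\in S,\ b\notin S).$$
Call it *admissible* if it is also strictly increasing and $f(\emptyset)=0$. Restriction preserves these properties. So does passing to $f^S(T)=f(S\cup T)-f(S)$ on $U\setminus S$.

For $u\in\mathbb R^U$, write $u(S)=\sum_{a\in S}u_a$. If $f$ is concave and $S$ maximizes $u(S)-f(S)$, then
$$u_a\ge f(S)-f(S-a)>f(S+b)-f(S)\ge u_b\qquad(a\in S,\ b\notin S). \tag{15}$$
The constraints $u(S)\le f(S)$ therefore need only be checked on *top sets*, whose coordinates exceed all the others. Any two top sets are nested. If $f$ is admissible, only top sets with positive coordinates matter.

Let $X=(x_1,\dots,x_k)$ be marked models outside $U$, with $k\ge1$. Place them at heights $\xi_1>\cdots>\xi_k$, and put $\ell_j=\xi_j-\xi_{j+1}$. Place each $a\in U$ at height $u_a$. Let $W$ be the product of $P_{ab}$ over all pairs of models present with $a$ above $b$. For admissible $f$ and $g$, define
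$$V_{U,X}(f,\ell,g)=\int_\Omega W\,du,$$
where $\Omega$ is given by
$$\sum_{a\in S}(u_a-\xi_1)\le f(S),\qquad\sum_{a\in S}(\xi_k-u_a)\le g(S)\qquad(S\subseteq U).$$
Its variables are the $\ell_j$ and the values of $f,g$ on nonempty sets. Its cone consists of admissible $f,g$ and positive $\ell$.

Without marked models, define for nonempty $U$ and concave $f$ with $f(\emptyset)=0$
$$B_U(f)=\int_{\{u(U)=f(U),\ u(S)\le f(S)\text{ for all }S\}}W\,du.$$
Here we use Lebesgue measure in any $|U|-1$ coordinates, so $B_{\{a\}}=1$. Adding a multiple of $|S|$ to $f$ does not change $B_U$. We may thus normalize $f(U)=0$, and concavity then makes all remaining variables positive.

**Proposition 11.** *The functions $B_U$ and $V_{U,X}$ are Lorentzian polynomials on these cones, of degrees $|U|-1$ and $|U|$.*

*Proof.* We induct on the total number of models, for all SST matrices at once. Homogeneity follows by scaling.

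*Step 1: derivatives.* Write $P(S,T)=\prod_{a\in S,b\in T}P_{ab}$, and leave restrictions implicit. We claim that
$$\partial_{f(S)}B_U=P(S,U\setminus S)\,B_S(f)\,B_{U\setminus S}(f^S), \tag{16}$$
$$\partial_{f(S)}V_{U,X}=P\big(S,(U\setminus S)\cup X\big)\,B_S(f)\,V_{U\setminus S,X}(f^S,\ell,g). \tag{17}$$

Take $\xi_1=0$. A point of the facet $u(S)=f(S)$ clearly lies in the product of the two smaller polytopes. Conversely, a point of that product satisfies (15), so $S$ is a top set. In (17), its members also lie above $X$. Every top set is contained in $S$ or contains it, so all upper constraints hold. The relevant lower constraints involve only $U\setminus S$.

The facet is therefore this product, and $W$ factorizes on it as stated. Fubini's theorem in the coordinate $u(S)$ gives (16) and (17). Reflecting the heights gives the analogous formula for $\partial_{g(S)}$. It involves the transposed matrix, which is also SST.

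By induction, these derivatives are Lorentzian polynomials. In particular, $B_U$ and $V_{U,(x)}$ are polynomials. They are positive, so they are Lorentzian in degrees at most one.

*Step 2: $B_U$ in degree two.* Let $U=\{1,2,3\}$, and let $a,b,c$ denote distinct elements. Put
$$s_a=f(\{a\})\sqrt{P_{ab}P_{ac}},\qquad s'_c=f(U-c)\sqrt{P_{ac}P_{bc}}.$$
Formula (16) gives
$$B_U=s^\top As'-\tfrac14(\|s\|^2+\|s'\|^2),\qquad A_{aa}=0,\quad A_{ac}=\sqrt{P_{ab}P_{bc}}.$$
The matrix $A$ maps $(\sqrt{P_{ac}P_{bc}})_c$ to $(\sqrt{P_{ab}P_{ac}})_a$, and $A^\top$ maps it back. Thus $1$ is a singular value.

Let $\delta=P_{12}P_{23}P_{31}+P_{21}P_{32}P_{13}$ be the probability of a directed triangle. Then $\det A=\delta$. Also $\|A\|_F^2=1+2\delta$, since it is the expected number of directed two-edge paths. The other two singular values are therefore both $\sqrt\delta$.

With $\mu_{ab}=2P_{ab}-1$, we have
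$$4\delta=1+\mu_{12}\mu_{23}+\mu_{23}\mu_{31}+\mu_{31}\mu_{12}.$$
Condition (1) gives $\mu_{ab}(\mu_{bc}+\mu_{ca})\le0$. Summing cyclically shows that $\delta\le1/4$. Exactly one singular value exceeds $1/2$, so $B_U$ has exactly one positive eigenvalue.

*Step 3: $V_{U,(x)}$ in degree two.* Let $U=\{a,b\}$ with $\alpha=P_{ab}\ge1/2$. Put
$$\bar\alpha=1-\alpha,\qquad\mu=2\alpha-1,\qquad\zeta=\sqrt{\frac{P_{ax}P_{xb}}{P_{bx}P_{xa}}}.$$
By (1), $\mu(\zeta-\zeta^{-1})\ge0$.

Let $f_a,f_b,f_*$ be the values $f(\{a\}),f(\{b\}),f(U)/2$, each multiplied by $\sqrt{P_{ax}P_{bx}}$. Define $g_a,g_b,g_*$ likewise, with the factor $\sqrt{P_{xa}P_{xb}}$. Adding the weighted areas of the six orderings gives
$$\begin{aligned}V={}&\alpha\big[\tfrac12f_a^2+\tfrac12g_b^2+\zeta f_ag_b-(f_a-f_*)^2-(g_b-g_*)^2\big]\\&+\bar\alpha\big[\tfrac12f_b^2+\tfrac12g_a^2+\zeta^{-1}f_bg_a-(f_b-f_*)^2-(g_a-g_*)^2\big].\end{aligned}$$

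Set $y_\pm=(f_a\pm g_b)/2$ and $z_\pm=(f_b\pm g_a)/2$. Maximizing over $f_*,g_*$ shows that $V\le Q_++Q_-$ as quadratic forms, where
$$Q_\pm=\alpha(\mu\pm\zeta)y_\pm^2+\bar\alpha(-\mu\pm\zeta^{-1})z_\pm^2+4\alpha\bar\alpha\,y_\pm z_\pm.$$
Their determinants are $\mp\alpha\bar\alpha\mu(\zeta-\zeta^{-1})$. Thus $Q_+$ has at most one positive eigenvalue. The form $Q_-$ has nonnegative determinant and a negative diagonal entry, so it is negative semidefinite. Hence $V$ is Lorentzian.

*Step 4: higher degrees with at most one marked model.* Differentiate the formulas of Step 1 again. Each mixed second derivative is zero or a product of smaller Lorentzian polynomials. It is nonzero for $f(S),f(T)$ and for $g(S),g(T)$ when $S,T$ are nested. It is also nonzero for $f(S),g(T)$ when they are disjoint. These pairs form a connected graph, so Lemma 9 applies.

*Step 5: at least two marked models.* Take $\xi_2=0$, so that $\xi_1=\ell_1$. Introduce a variable $\psi_S$ for each $S\subseteq U$, and put
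$$\phi(S)=\ell_1\sum_{j=1}^{|S|}\frac1{j+1}+\psi_S.$$
Require that $\phi$ be concave and that its one-element increments lie in $(0,\ell_1)$. With the conditions on $f,\ell,g$, this defines an open convex cone. It contains the original cone at $\psi=0$.

Divide $\Omega$ into cells according to the set $S$ that maximizes $u(S)-\phi(S)$. Different cells overlap in measure zero. Comparing $S$ with its subsets and supersets gives
$$\sum_{a\in T}(\xi_1-u_a)\le g_S(T):=\ell_1|T|-\phi(S)+\phi(S\setminus T)\qquad(T\subseteq S),$$
$$u(T)\le\phi^S(T)\qquad(T\subseteq U\setminus S).$$
Both $g_S$ and $\phi^S$ are admissible.

Conversely, these inequalities imply (15) for $\phi$. Thus $S$ is a top set, is nested with any maximizer, and is itself a maximizer. They also place $S\cup\{x_1\}$ above all the remaining models. In this cell, the upper constraints of $\Omega$ need only be checked inside $S$, and the lower constraints inside $U\setminus S$.

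With $X'=(x_2,\dots,x_k)$, we obtain
$$V_{U,X}=\sum_{S\subseteq U}P\big(S+x_1,(U\setminus S)\cup X'\big)\,V_{S,(x_1)}(f,g_S)\,V_{U\setminus S,X'}\big(\phi^S,(\ell_j)_{j\ge2},g\big).$$
By induction, each summand is a Lorentzian polynomial. The sum does not depend on $\psi$.

For $T\ne S$, the summand indexed by $S$ involves $\psi_T$ only when $T$ and $S$ are nested. In that case, $\psi_T$ enters with coefficient one through exactly one variable, either $g_S(S\setminus T)$ or $\phi^S(T\setminus S)$. The corresponding derivative is Lorentzian by Step 1. Every set is nested with $\emptyset$, so Lemma 10 completes the induction. ∎

*Proof of Theorem 4.* Let $U=[n]\setminus X$, and set $f(S)=\ell_0|S|$ and $g(S)=\ell_k|S|$. For nonnegative $\ell_0,\dots,\ell_k$, these data lie in the closure of the cone, and $\Omega$ is a box. An ordering with group sizes $\gamma$ occupies volume $\prod_j\ell_j^{\gamma_j}/\gamma_j!$. By continuity, $V_{U,X}$ restricts to a positive multiple of
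$$F(\ell)=\sum_\gamma J_\gamma\prod_{j=0}^k\frac{\ell_j^{\gamma_j}}{\gamma_j!}.$$
Having at most one positive eigenvalue is a closed condition. It therefore holds for every quadratic derivative of $F$ in nonnegative directions. Coordinate directions give (a).

For (b), take $X=(a,b)$ and write $M_j=\mathbb P_0[r_b-r_a=j+1]$. It suffices to prove $M_{j+1}^2\ge M_jM_{j+2}$ for $0\le j\le n-4$.

Put $F_j=\partial_{\ell_1}^jF$. At each positive point, its Hessian has at most one positive eigenvalue. By (14) and Euler's identity, $F_j\nabla^2F_j\preceq\nabla F_j\nabla F_j^\top$. Hence $F_j$ is log-concave on the positive orthant.

Marginals of log-concave functions are log-concave [18]. With $h=n-1-j$, the function
$$H(u,v)=\int_0^vF_j(s,u,v-s)\,ds=\sum_{l=0}^{h-1}M_{j+l}\,\frac{u^l\,v^{h-l}}{l!\,(h-l)!}$$
is therefore log-concave for $u,v>0$. Its Hessian has at most one positive eigenvalue, and this persists at $(u,v)=(0,1)$. There the Hessian is
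$$\frac1{(h-2)!}\begin{pmatrix}M_{j+2}&M_{j+1}\\M_{j+1}&M_j\end{pmatrix}.$$
Its diagonal entries are positive, so its determinant is nonpositive. This proves (b). ∎
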